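# Coordinate Descent at the Pointwise Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex composite function of $N$ variables over a box. The nonsmooth part is separable and Lipschitz. At each point, the Hessian of the smooth part is within a factor $\kappa$ of some diagonal matrix, which is unknown and may change arbitrarily from point to point. We give a randomized coordinate method that reaches accuracy $\varepsilon$ after $O(N\kappa\log(V/\varepsilon))$ single-coordinate updates in expectation, where $V$ is a Lipschitz constant of the objective. No bound on the size of second or third derivatives enters. Coordinates can be selected using polylogarithmically many directional derivatives each. For a generalized linear model with an $m\times N$ data matrix, the total cost is $\tilde O(N\kappa(m+\kappa))$ arithmetic operations. We also determine the optimal power of $N$ for methods that see only the block they update, such as Robust Coordinate Descent. With blocks of size $\tau\le N/10$, $\tilde O(\kappa N^{3/2}/\tau)$ iterations suffice, and $\Omega(N^{3/2}/\tau)$ are necessary already for $\kappa=O(\log^2N)$.

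## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^N}\;F(x):=f(x)+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^N\Psi_i(x_i),\tag{1.1}$$

where $f$ is convex and twice continuously differentiable, and each $\Psi_i$ is convex and Lipschitz on a compact interval. An example is $\ell_1$-regularized logistic regression, restricted to a box that contains a solution.

Coordinate descent is indifferent to the scaling of the variables. If $f$ is a quadratic whose Hessian is within a factor $\kappa$ of a diagonal matrix, then $O(N\kappa\log(1/\varepsilon))$ random coordinate steps suffice, however large the ordinary condition number is [17, 23]. For other functions, the right scaling changes as the iterates move.

Fountoulakis and Tappenden [5] proposed Robust Coordinate Descent (RCD), which recomputes the curvature of the sampled block at every iteration. They suggest using the diagonal of the current Hessian when it approximates the Hessian well, and this variant was the fastest in their logistic regression experiments. Their global theory gives convergence without a rate.

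This raises the following question. Suppose that at every point $x$ there is a diagonal matrix $D(x)$ with

$$D(x)\preceq\nabla^2f(x)\preceq\kappa D(x),\tag{1.2}$$

and that nothing is known about how $D(x)$ varies. Can a coordinate method attain the rate that holds for quadratics?

We show that it can, provided that it uses a small amount of information from outside the block being updated. Without such information, the best possible method loses a factor $\sqrt N$, up to logarithms and powers of $\kappa$.

### 1.1 Literature review

The standard bounds for randomized coordinate descent use global coordinate Lipschitz constants [20, 23] or one matrix that dominates every Hessian [25]. Bounds for variable metric methods of RCD type also depend on global constants [6, 16].

Guarantees that benefit from changing curvature restrict how it changes. They assume Hessian stability or quasi-self-concordance [4, 11], or a bound on the curvature in terms of the optimality gap [22]. Condition (1.2) controls none of these quantities.

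The closest result we know is that of Kunstner, Portella, Schmidt and Harvey [14]. They compete with the best *fixed* diagonal matrix, without knowing it, and obtain a contraction factor $1-1/(\sqrt{2N}\kappa)$ per accepted full-gradient step. Cutting plane methods need no curvature assumption, but they use $\tilde O(N)$ full gradients [9].

Several of our ingredients have antecedents.

- Maintaining a density for the location of a solution goes back to probabilistic bisection [7]. Sign-based adaptation of coordinate scales appears in [1, 24], and gradient-based selection rules are studied in [21].
- Lemma 4.1 resembles the inequality that defines $P_*$-matrices [12].
- Our sampler uses Indyk's Cauchy sketch [8]. Combining a tree of sketches with rejection, so that the sketches can be reused, is a device from fast interior point methods [3].
- The annealing schedule in Section 5 is due to Kalai and Vempala [10]. Ascolani, Lavenant and Zanella [2] analyse the Gibbs sampler under global smoothness and strong convexity. Our pointwise bound uses the Bochner identity, as in work on spin systems [15]. Kook and Vempala [13] give a related analytic treatment of coordinate samplers.
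- Hiding a chain of functions behind a masking term follows Nemirovski [19].

### 1.2 Core ideas and major contributions

All results below assume the setting of (1.1), made precise in Assumption 2.1.

1. **The quadratic rate holds globally.** Under (1.2), a method that we call Scale-free Coordinate Descent (SCD) needs $O(N\kappa\log(V/\varepsilon))$ coordinate updates in expectation (Theorem 4.2). It never estimates $D(x)$. It uses only the fact that a weighted majority of the partial derivatives have signs that point towards the solution.

2. **Inexpensive selection.** SCD can be run with $\tilde O(N\kappa)$ scalar directional derivatives in total. For generalized linear models with $\kappa\le m$, its cost is that of $\tilde O(\kappa)$ products with a dense $m\times N$ matrix (Theorem 4.4). In contrast, a black-box method needs $\Omega(\sqrt N)$ full gradients and Hessians on some problems with $\kappa=O(\log^2N)$ (Theorem 6.3).

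3. **The exact exponent for block-local methods.** A method that sees only its current block of $\tau$ coordinates can solve the problem in $\tilde O(\kappa N^{3/2}/\tau)$ iterations. A one-sided version of (1.2) is enough for this (Theorem 5.3). For $\tau\le N/10$, no bound polynomial in $\kappa$ has a smaller power of $N$ (Theorem 6.3). RCD with exact inner solves can need $\Omega(N^2/\tau)$ iterations (Proposition 6.4).

We do not claim that the dependence on $\kappa$ is optimal, and we have not optimized the constants.

### 1.3 Format of the paper

Section 2 contains the assumptions and some facts about log-concave densities. Section 3 describes SCD, and Section 4 analyses it. Section 5 gives the upper bound for block-local methods, and Section 6 gives the lower bounds.

## 2 Preliminaries

Throughout, $N\ge2$, $x^*$ is a minimizer of $F$, and $F^*=F(x^*)$. We write $\|u\|_H^2=\langle u,Hu\rangle$. The symbol $\tilde O$ hides factors polylogarithmic in $N$, $\kappa$ and $V/\varepsilon$.

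### 2.1 The objective

**Assumption 2.1.** The domain of $\Psi$ is $X=[0,1]^N$, and each $\Psi_i$ is convex. The function $f$ is $C^2$ near $X$ and convex on $X$. Moreover, $|F(x)-F(y)|\le V\|x-y\|_\infty$ on $X$.

Any other box can be rescaled to $X$ without affecting the two assumptions below. We always take $0<\varepsilon\le V$.

For $x$ in the interior of $X$, let $g(x):=\nabla f(x)+\xi(x)$, where $\xi_i(x)$ is the right derivative of $\Psi_i$ at $x_i$. Then $g(x)\in\partial F(x)$ and $\|g(x)\|_1\le V$.

### 2.2 Pointwise curvature conditions

**Assumption 2.2.** There is $\kappa\ge1$ such that, for every $x\in X$, some diagonal $D(x)\succeq0$ satisfies (1.2).

**Assumption 2.3.** There is $\mu\in(0,1]$ such that $\nabla^2f(x)\succeq\mu\operatorname{diag}(\nabla^2f(x))$ for every $x\in X$.

Assumption 2.2 implies Assumption 2.3 with $\mu=1/\kappa$, because $\operatorname{diag}(\nabla^2f)\preceq\kappa D\preceq\kappa\nabla^2f$.

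The matrices $H$ that satisfy $D\preceq H\preceq\kappa D$ for some diagonal $D\succeq0$ form a closed convex cone. Hence this property is preserved by sums and averages.

### 2.3 Log-concave densities

**Lemma 2.4** (Lemmas 5.5 and 5.7 in [18]). *Let $Z$ be a real random variable with mean $0$, variance $1$ and log-concave density $\rho$. Then $\rho\le1$, $\rho(0)\ge1/8$, and $\mathbf P(|Z|>t)\le e^{1-t}$ for all $t\ge0$.*

**Lemma 2.5.** *In the setting of Lemma 2.4:*

*(i) $\rho(z)\le8e^{2-|z|}$ for all $z$.*

*(ii) If $c\in(0,1]$, $\eta=c/800$ and $s=\pm1$, then $\mathbf E\,e^{\eta(sZ-c|Z|)}\le e^{-c^2/6400}$.*

*Proof.* (i) For $|z|\le1$, use $\rho\le1$. By symmetry it remains to treat $z>1$. Log-concavity gives $\rho\ge\min\{\rho(0),\rho(z)\}\ge\rho(z)/8$ on $[0,z]$. Hence $\rho(z)/8\le\mathbf P(Z>z-1)\le e^{2-z}$.

(ii) Since $\rho\le1$, we have $\mathbf E|Z|\ge\int_0^{1/2}(1-2t)\,dt=1/4$. The tail bound gives

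$$\mathbf E\,Z^2e^{|Z|/2}\le\int_0^\infty(2t+t^2/2)\,e^{1-t/2}\,dt=16e<50.$$

Put $A=\eta(sZ-c|Z|)$, so that $|A|\le2\eta|Z|\le|Z|/2$. From $e^A\le1+A+\tfrac12A^2e^{|A|}$ we obtain

$$\mathbf Ee^A\le1-\eta c/4+100\eta^2=1-c^2/6400.\qquad\square$$

### 2.4 Block-local methods

A *block-local method with block size $\tau$* starts from a point of $X$ of its choice. At each iteration it selects a set $S$ of at most $\tau$ coordinates, using randomness and all earlier information. It is then told the whole restriction of $F$ to the slice

$$\{y\in X:\ y_i=x_i\text{ for }i\notin S\},$$

and it moves to any point of that slice. This model includes RCD with block Hessians or their diagonals, with any inner solver and any line search.

## 3 The Algorithm

SCD keeps a probability density $\rho_i$ on $[0,1]$ for each coordinate. Its mean is the iterate $x_i$, and its standard deviation $\sigma_i$ serves as the length scale of that coordinate. Both are recomputed whenever $\rho_i$ changes. The parameters are

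$$c=\frac1{2\sqrt\kappa},\qquad\eta=\frac c{800},\qquad\gamma=\frac{c^2}{6400},\qquad M=\Big\lceil\frac{10}\gamma\Big\rceil.$$

**Algorithm 1: Scale-free Coordinate Descent (SCD)**

1. Let every $\rho_i$ be uniform on $[0,1]$.
2. Let $g=g(x)$. If $g=0$, stop.
3. Sample $i$ with probability proportional to $w_i:=\sigma_i|g_i|$.
4. With $s=\operatorname{sign}(g_i)$, replace $\rho_i$ by the density proportional to
$$\rho_i(y)\exp\Big(\frac\eta{\sigma_i}\big(s(x_i-y)-c|x_i-y|\big)\Big).$$
5. If the number of times $i$ has been sampled is a multiple of $M$, reset $\rho_i$ to the density on $[0,1]$ proportional to $e^{-|y-x_i|/\sigma_i}$.
6. Return to Step 2.

The values $F(x)$ need not decrease monotonically, so the best iterate is returned.

### 3.1 The update (Steps 4 and 5)

The linear term in Step 4 moves mass against the partial derivative. The second term concentrates mass around $x_i$.

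Each $\log\rho_i$ stays finite, concave and piecewise linear. In particular, $x_i\in(0,1)$ and $\sigma_i>0$. Step 5 keeps the number of pieces at $O(M)$, so the moments of $\rho_i$ can be computed in closed form with $O(\kappa)$ operations.

### 3.2 Selection of coordinates (Step 3)

Step 3 can be carried out without computing $g$. Place the coordinates at the leaves of a binary tree of depth $h=\lceil\log_2N\rceil$, and identify each node with the set $B$ of leaves below it. Let $W_B=\sum_{i\in B}w_i$.

Fix an odd integer $q$. At the start of the run, draw independent standard Cauchy variables $C_{ai}$ for $a\le q$ and $i\le N$. Define

$$v^{a,B}=\sum_{i\in B}C_{ai}\sigma_ie_i,\qquad\widehat W_B=\operatorname*{median}_{a\le q}\,|\langle g,v^{a,B}\rangle|.\tag{3.1}$$

Write $W$ and $\widehat W$ for the values at the root. If $\widehat W=0$, we stop.

A *trial* descends from the root, choosing each child with probability proportional to its estimate. Suppose that it ends at leaf $i$, and let $p_i$ be the product of the probabilities used on the way. The trial accepts $i$ with probability $\min\{1,w_i/(2\widehat Wp_i)\}$. Trials are repeated until one accepts. Each trial uses $O(hq)$ directional derivatives of $f$.

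### 3.3 Examples

**Overlapping groups.** Let $p>1$, and let

$$f(x)=\sum_G\alpha_G\big(\delta_G^2+\|x_G-b_G\|^2\big)^{p/2},\qquad\alpha_G,\delta_G>0,$$

where the sets $G$ of coordinates are arbitrary. On its own coordinates, each term has a Hessian proportional to $I+(p-2)zz^T$ with $\|z\|<1$. Thus Assumption 2.2 holds with $\kappa=\max\{p-1,1/(p-1)\}$, for all weights and overlaps. For $p\ne2$, the condition number under the best fixed scaling is unbounded over this family.

**Generalized linear models.** If $f(x)=\sum_{j=1}^m\ell_j(a_j^Tx)$, then $\nabla^2f(x)=A^T\Lambda(x)A$ with $\Lambda(x)$ diagonal. Assumption 2.2 holds if, at each $x$, the Gram matrix of the normalized columns of $\Lambda(x)^{1/2}A$ has condition number at most $\kappa$. The norms of these columns are unrestricted. For logistic or Poisson loss they can vary exponentially with $x$.

## 4 Global convergence theory

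The analysis of SCD uses curvature only through the next lemma.

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold. Let $x$ be interior to $X$, and put $g=g(x)$ and $d=x-x^*$. Then*

$$\sum_i|g_id_i|\le\sqrt\kappa\,\langle g,d\rangle.\tag{4.1}$$

*If also $F(x)-F^*>\varepsilon$ and $\|y-x^*\|_\infty\le\theta:=\varepsilon/(4V)$, then*

$$\sum_i\big(g_i(x_i-y_i)-c|g_i|\,|x_i-y_i|\big)\ge0.\tag{4.2}$$

*Proof.* Let $H=\int_0^1\nabla^2f(x^*+td)\,dt$. By Section 2.2, $D\preceq H\preceq\kappa D$ for some diagonal $D\succeq0$. Choose $d'$ with $|d_i'|=|d_i|$ and $d_i'(Hd)_i\ge0$ for all $i$. Then

$$\sum_i|d_i(Hd)_i|=\langle d',Hd\rangle\le\|d'\|_H\|d\|_H\le\sqrt\kappa\,\|d\|_D\|d\|_H\le\sqrt\kappa\,\|d\|_H^2.$$

By optimality, $\xi^*:=-\nabla f(x^*)$ satisfies $\xi_i^*\in\partial\Psi_i(x_i^*)$ for each $i$. We have

$$g_id_i=d_i(Hd)_i+(\xi_i(x)-\xi_i^*)d_i,$$

and the last term is nonnegative by convexity of $\Psi_i$. Since $\kappa\ge1$, this proves (4.1).

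By (4.1) and the choice of $c$, the left side of (4.2) at $y=x^*$ is at least $\frac12\langle g,d\rangle\ge\frac12(F(x)-F^*)>\varepsilon/2$. Replacing $x^*$ by $y$ changes it by at most $2\theta\|g\|_1\le\varepsilon/2$. $\square$

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. Let $T$ be the number of iterations of SCD until $F(x)-F^*\le\varepsilon$ for the first time. Then*

$$\mathbf E\,T\le51200\,N\kappa\log(4V/\varepsilon).$$

*Proof.* Choose intervals $I_i\subset[0,1]$ of length $\theta$ with $x_i^*\in I_i$. Define

$$P=\sum_{i=1}^N\frac1\theta\int_{I_i}\log\rho_i(y)\,dy.$$

Initially $P=0$. By Jensen's inequality, $P\le N\log(1/\theta)$ at all times.

Consider an iteration that starts with $F(x)-F^*>\varepsilon$. Apply Lemma 2.5(ii) to $Z=(x_i-y)/\sigma_i$ with $y\sim\rho_i$. It shows that the normalizing constant in Step 4 is at most $e^{-\gamma}$. Hence Step 4 increases $P$ by at least

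$$\gamma+\frac\eta{\sigma_i\theta}\int_{I_i}\big(\operatorname{sign}(g_i)(x_i-y)-c|x_i-y|\big)\,dy.$$

Coordinate $i$ is chosen with probability $\sigma_i|g_i|/W$, so the factors $\sigma_i$ cancel when we take the expectation. The conditional expectation of the second term is therefore $\eta/W$ times the average of the left side of (4.2) over $y\in\prod_iI_i$. This is nonnegative. Thus Step 4 increases $P$ by at least $\gamma$ in conditional expectation.

Next consider a reset. By Lemma 2.5(i), the old density is at most $8e^2\sigma_i^{-1}e^{-|y-x_i|/\sigma_i}$. The new density is at least $(2\sigma_i)^{-1}e^{-|y-x_i|/\sigma_i}$ on $[0,1]$. Hence $P$ falls by at most $\log(16e^2)<5$.

Let $P_k$ be the value of $P$ after $k$ iterations, and let $R_k\le k/M$ be the number of resets so far. We have shown that $P_k+5R_k-\gamma k$, stopped at $T$, is a submartingale. It is integrable because only finitely many states are reachable in $k$ iterations. Since $5/M\le\gamma/2$,

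$$0\le N\log(1/\theta)-\tfrac\gamma2\,\mathbf E\min\{T,k\}.$$

Let $k\to\infty$ and use $2/\gamma=51200\kappa$. $\square$

We turn to the sampler. Call a state of SCD *accurate* if $|\widehat W_B-W_B|\le\zeta W_B$ for every node $B$, where $\zeta=1/(8h)$.

**Lemma 4.3.** *A state that is independent of $(C_{ai})$ is accurate with probability at least $1-4Ne^{-q/(512h^2)}$. At an accurate state with $g\ne0$, a trial accepts with probability at least $4/9$, and the accepted index has exactly the distribution $w_i/W$.*

*Proof.* By stability of the Cauchy law, $\widehat W_B$ is distributed as $W_B$ times the median of $q$ independent copies of $|C|$, with $C$ standard Cauchy. The variable $|C|$ has median $1$ and density at least $1/4$ on $[7/8,9/8]$. By Hoeffding's inequality, the sample median lies outside $[1-\zeta,1+\zeta]$ with probability at most $2e^{-q\zeta^2/8}$. There are fewer than $2N$ nodes, which proves the first claim.

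At an accurate state, the descent moves from $B$ to a child $B'$ with probability at least $(1-2\zeta)W_{B'}/W_B$. Therefore $p_i\ge(1-2\zeta h)w_i/W=\frac34w_i/W$.

Since $\widehat W\ge\frac78W$, it follows that $w_i/(2\widehat Wp_i)<1$. A trial thus accepts $i$ with probability exactly $w_i/(2\widehat W)$. These probabilities sum to $W/(2\widehat W)\ge4/9$. $\square$

In operation counts, we charge one unit for an exact real operation, an elementary function, a random draw, or a value or derivative of a given univariate function.

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 hold. Put $K=\lceil204800\,N\kappa\log(4V/\varepsilon)\rceil$, and let $q$ be the least odd integer with $q\ge512h^2\log(96NK)$. Run SCD with the sampler of Section 3.2, allowing at most $K$ iterations and $54K$ trials. With probability at least $2/3$, the best iterate satisfies $F(x)-F^*\le\varepsilon$. Moreover:*

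*(i) The run uses $O(K)$ values of $F$ and $O(K\log^4K)$ directional derivatives of $f$.*

*(ii) If $f(x)=\sum_{j=1}^m\ell_j(a_j^Tx)+\sum_i\phi_i(x_i)$, the run takes $O(K(m\log^4K+\kappa))=\tilde O(N\kappa(m+\kappa))$ operations.*

*Proof.* Consider an ideal run of Algorithm 1 that is independent of $(C_{ai})$. Condition on $(C_{ai})$. By Lemma 4.3, the actual and ideal runs have the same transition law at accurate states. They can therefore be coupled to agree until the ideal run meets an inaccurate state or the trials are exhausted.

There are three ways to fail.

- The ideal run needs more than $K$ iterations. By Theorem 4.2 and Markov's inequality, this has probability at most $1/4$.
- One of its first $K$ states is inaccurate. By Lemma 4.3, this has probability at most $1/24$.
- Its accurate states require more than $54K$ trials. The expected number is at most $9K/4$, so this has probability at most $1/24$.

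These probabilities sum to $1/3$. Part (i) follows because $hq=O(\log^4K)$.

For (ii), let $A$ have rows $a_j^T$, and put $\tilde\xi_i=\phi_i'(x_i)+\xi_i(x)$. Store $Ax$ and, for every pair $(a,B)$, the vector $Av^{a,B}$ and the number $\langle\tilde\xi,v^{a,B}\rangle$. Building these from the leaves upwards takes $O(qNm)$ operations. Each inner product

$$\langle g,v^{a,B}\rangle=\sum_j\ell_j'(a_j^Tx)\,(Av^{a,B})_j+\langle\tilde\xi,v^{a,B}\rangle$$

then costs $O(m)$.

An iteration changes only $x_i$, $\sigma_i$ and $\tilde\xi_i$. This affects $O(hq)$ stored numbers and vectors, and each affected vector changes by a multiple of column $i$ of $A$. Updating $F(x)$ costs $O(m)$, and updating $\rho_i$ costs $O(\kappa)$. The best iterate is recovered at the end from the list of updates. $\square$

Taking the best of $O(\log(1/\delta))$ independent runs reduces the failure probability to $\delta$.

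## 5 Convergence theory for block-local methods

The directions in (3.1) involve many coordinates, so SCD is not block-local. We now show what can be done with uniform sampling and block information alone.

For $\beta\ge0$, let $\pi_\beta$ be the distribution on $X$ with density $e^{-\beta F}/\mathcal Z(\beta)$. Put

$$\beta_j=V^{-1}\big(1+\tfrac1{2\sqrt N}\big)^{j-1},$$

and let $J$ be the first index with $\beta_J\ge2(N+2)/\varepsilon$.

**Algorithm 2: Annealed coordinate descent**

1. Draw $x$ uniformly from $X$.
2. For $j=1,\dots,J$, repeat the following $\lceil(N/\mu)\log(6J)\rceil$ times. Choose $i$ uniformly, and redraw $x_i$ from its conditional distribution under $\pi_{\beta_j}$.

Each update needs only the restriction of $F$ to a coordinate line. The indices do not depend on $F$, so any $\tau$ consecutive updates form one iteration of a block-local method.

In the next lemma, norms and expectations refer to $\pi_\beta$. The operator $E_i$ is conditional expectation given all coordinates other than $x_i$.

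**Lemma 5.1.** *Let Assumptions 2.1 and 2.3 hold. For every $\beta>0$ and every $\varphi\in L^2(\pi_\beta)$ with mean zero,*

$$\sum_i\|\varphi-E_i\varphi\|^2\ge\mu\|\varphi\|^2.\tag{5.1}$$

*Proof.* Write $U=\beta F$. Variances and expected conditional variances are continuous under uniform convergence of $U$. We may therefore replace each $\Psi_i$ by a convex polynomial approximation, such as a Bernstein polynomial. Then $U\in C^2(X)$. Since $\mu\le1$, we still have $\nabla^2U\succeq\mu\operatorname{diag}(\nabla^2U)$.

Let $L_iu=\partial_i^2u-\partial_iU\,\partial_iu$ and $L=\sum_iL_i$. Take $u$ to be a finite linear combination of the functions $\prod_i\cos(\pi k_ix_i)$ with integers $k_i\ge0$. Then $\partial_iu$ vanishes on the faces $x_i\in\{0,1\}$, so $E_iL_iu=0$.

Integrate by parts in $x_j$, use $\partial_jL_iu=L_i\partial_ju-\partial_{ij}U\,\partial_iu$, and then integrate by parts in $x_i$. This gives

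$$\mathbf E[L_iu\,L_ju]=\mathbf E\big[(\partial_{ij}u)^2+\partial_{ij}U\,\partial_iu\,\partial_ju\big].\tag{5.2}$$

The second integration has the boundary term $\partial_ju\,\partial_{ij}u$ on the faces $x_i\in\{0,1\}$. Its first factor vanishes there if $j=i$, and its second factor vanishes if $j\ne i$.

Sum (5.2) over all $i,j$, and compare with the sum over $i=j$. The bound on $\nabla^2U$ yields $\|Lu\|^2\ge\mu\sum_i\|L_iu\|^2$. Hence, for $\varphi=Lu$,

$$\|\varphi\|^2=\sum_i\mathbf E[(\varphi-E_i\varphi)L_iu]\le\Big(\sum_i\|\varphi-E_i\varphi\|^2\Big)^{1/2}\mu^{-1/2}\|\varphi\|.$$

This is (5.1) for such $\varphi$.

It remains to show that these functions are dense among those of mean zero. Let $\varphi$ have mean zero. The Lax–Milgram theorem gives $u\in H^1(X)$ with $\mathbf E\langle\nabla u,\nabla\chi\rangle=-\mathbf E\varphi\chi$ for all $\chi\in H^1(X)$. Replacing $\chi$ by $e^U\chi$ gives

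$$\int_X\langle\nabla u,\nabla\chi\rangle=-\int_X\omega\chi,\qquad\omega:=\varphi+\langle\nabla U,\nabla u\rangle\in L^2.$$

Let $u_n$ be the partial sums of the cosine series of $u$. Testing with cosines shows that $\Delta u_n$ is the corresponding partial sum for $\omega$. Thus $\Delta u_n\to\omega$ in $L^2$. Since also $\nabla u_n\to\nabla u$ in $L^2$, we get $Lu_n\to\varphi$. $\square$

The following estimates are standard in annealing [10]. We include the short proof.

**Lemma 5.2.** *Let Assumption 2.1 hold, and put $\beta_0=0$. Then $\chi^2(\pi_{\beta_{j-1}}\,\|\,\pi_{\beta_j})\le2$ for all $j\ge1$, and $\pi_{\beta_J}(F-F^*>\varepsilon)\le1/6$.*

*Proof.* For $j=1$ the ratio of the densities is at most $e$, which gives the bound.

The function $(y,\beta)\mapsto\beta F(y/\beta)$ is convex. By Prékopa's theorem, marginals of log-concave functions are log-concave. Hence $\beta^N\mathcal Z(\beta)=\int e^{-\beta F(y/\beta)}dy$ is log-concave in $\beta$. With $a=1/(2\sqrt N)$, it follows that

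$$1+\chi^2(\pi_\beta\,\|\,\pi_{(1+a)\beta})=\frac{\mathcal Z((1-a)\beta)\,\mathcal Z((1+a)\beta)}{\mathcal Z(\beta)^2}\le(1-a^2)^{-N}\le\frac43.$$

For the last claim, assume $F^*=0$. Convexity gives $F((x+x^*)/2)\le F(x)/2$, so $\mathcal Z(\beta/2)\le2^N\mathcal Z(\beta)$. Markov's inequality for $e^{\beta F/2}$ then gives $\pi_\beta(F>\varepsilon)\le2^Ne^{-\beta\varepsilon/2}$. At $\beta=\beta_J$ this is below $e^{-2}<1/6$. $\square$

**Theorem 5.3.** *Let Assumptions 2.1 and 2.3 hold, and let $1\le\tau\le N$. With probability at least $2/3$, Algorithm 2 ends at a point with $F(x)-F^*\le\varepsilon$. As a block-local method with block size $\tau$, it takes*

$$O\Big(\frac{N^{3/2}}{\tau\mu}\log^2\frac{NV}\varepsilon\Big)$$

*iterations.*

*Proof.* The transition operator $N^{-1}\sum_iE_i$ is an average of orthogonal projections. By Lemma 5.1, its norm on functions of mean zero is at most $1-\mu/N$.

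By Lemma 5.2, if stage $j$ starts from $\pi_{\beta_{j-1}}$, it ends within total variation distance $1/(6J)$ of $\pi_{\beta_j}$. Markov kernels do not increase this distance, so the final law is within $1/6$ of $\pi_{\beta_J}$. The success probability now follows from Lemma 5.2. The iteration count follows from $J=O(\sqrt N\log(NV/\varepsilon))$. $\square$

## 6 Lower bounds

### 6.1 The hard instances

The instances are smoothed maxima of a chain of functions. Each link is smoothed at a scale proportional to its own variable, and this keeps $\kappa$ small.

Fix $2\le n\le N$, and put $\delta=1/(36n)$ and $\nu=\lceil2\log_2(1/\delta)\rceil$. Then

$$\nu\ge13,\qquad2^{-\nu}\le\delta^2,\qquad\delta^{-1/\nu}\le\sqrt2.$$

The hidden data are distinct indices $i_1,\dots,i_n$ and shifts $\alpha_1,\dots,\alpha_n\in[\delta,2\delta]$. Define

$$Y(x)=\frac1n\sum_{i=1}^N\Big(x_i+\frac1N\Big)^{1+1/\nu},\qquad y_0=Y-6,\qquad r_0=1,$$

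$$r_j=x_{i_j}+\alpha_j,\qquad y_j=-9j\delta-r_j^{1-1/\nu}\qquad(1\le j\le n).$$

Let $\Psi$ be the indicator function of $X$, and let

$$f=f_0+\frac Y8,\qquad f_0(x)=\min_{t\in\mathbb R}\Big\{t+\sum_{j=0}^n\frac{(y_j-t)_+^\nu}{\nu\,r_j^{\nu-1}}\Big\}.\tag{6.1}$$

Write $z_j=(y_j-t)_+/r_j$. The unique minimizer $t$ is determined by $\sum_jz_j^{\nu-1}=1$. Hence $z_j\le1$ and

$$\max_j(y_j-r_j)\le t\le f_0\le\max_jy_j.\tag{6.2}$$

The implicit function theorem shows that $f$ is $C^2$ near $X$.

**Lemma 6.1.** *The problem (6.1) satisfies Assumptions 2.1 and 2.2 with $V=5N$ and $\kappa=81\nu^2$.*

*Proof.* Put $b_j=\nabla y_j-z_j\nabla r_j$ and $D_0=\sum_jz_j^{\nu-1}\nabla^2y_j$. The matrix $D_0$ is diagonal and positive semidefinite. Differentiating (6.1) twice and eliminating $t$ gives

$$\langle u,\nabla^2f_0\,u\rangle=\|u\|_{D_0}^2+\min_{s\in\mathbb R}\sum_{j=0}^n\frac{(\nu-1)z_j^{\nu-2}}{r_j}\big(\langle b_j,u\rangle-s\big)^2.\tag{6.3}$$

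Thus $\nabla^2f\succeq D:=D_0+\nabla^2Y/8$, and $f$ is convex.

If $z_j=0$ for all $j\ge1$, the minimum in (6.3) is zero. Otherwise $t<0$, so $Y\le7$ by (6.2). In this case we take $s=0$ and bound the terms separately.

For $j=0$, note that $\sum_i(\partial_iY)^2/\partial_i^2Y=(\nu+1)Y$. By the Cauchy–Schwarz inequality, this term is at most $7\nu(\nu+1)\|u\|^2_{\nabla^2Y}$.

For $j\ge1$, put $i=i_j$. The vector $b_j$ is a multiple of $e_i$ of length at most $3$. Moreover,

$$z_j^{\nu-2}\le2z_j^{\nu-1}+4\delta^2,\qquad\partial_i^2y_j\ge\frac1{2\nu r_j},\qquad\partial_i^2Y\ge\frac1{2\nu n}.$$

The first of these follows by treating $z_j\ge1/2$ and $z_j<1/2$ separately. Since $r_j\ge\delta$, term $j$ is at most

$$9\nu\big(2z_j^{\nu-1}/r_j+4\delta\big)u_i^2\le\big(36\nu^2z_j^{\nu-1}\partial_i^2y_j+2\nu^2\partial_i^2Y\big)u_i^2.$$

The indices $i_j$ are distinct, so summing gives

$$\nabla^2f\preceq D+36\nu^2D_0+10\nu^2\nabla^2Y\preceq81\nu^2D.$$

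Finally, $\nabla f_0=\sum_j\big(z_j^{\nu-1}\nabla y_j-\frac{\nu-1}\nu z_j^\nu\nabla r_j\big)$ and $|\partial_iY|\le1$. Hence $|\partial_if|\le5$ for every $i$. $\square$

**Lemma 6.2.** *We have $F^*\le-5/8$. Moreover, for $x\in X$:*

*(i) If $x_{i_j}\le\delta$, then $F(x)\ge-3/8$. Deleting the terms $k>j$ from (6.1) does not change $f$ near $x$.*

*(ii) If more than $504n^2$ coordinates of $x$ exceed $\delta$, then $F(x)>0$. Deleting the terms $k\ge1$ does not change $f$ near $x$.*

*Proof.* At the indicator vector of $\{i_1,\dots,i_n\}$, we have $Y\le3$ and $y_j\le-1$ for all $j$. By (6.2), $F^*\le-1+3/8$.

In case (i), $r_j\le3\delta$ and $r_j^{1-1/\nu}\le2r_j$. Hence

$$t\ge y_j-r_j\ge-9(j+1)\delta\ge-3/8.$$

For $k>j$ we have $y_k<-9(j+1)\delta\le t$. These terms therefore vanish near $(x,t)$, and deleting them does not change the minimizer.

In case (ii), each coordinate above $\delta$ contributes at least $\delta/(2n)$ to $Y$. Thus $Y>7$, and $t\ge y_0-1>0>y_k$ for all $k\ge1$. $\square$

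### 6.2 The complexity bounds

**Theorem 6.3.** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$. For each randomized method of either type below, there is a problem satisfying Assumptions 2.1 and 2.2, with $V=5N$ and $\kappa=O(\log^2N)$, on which the stated bound holds with probability at least $9/10$.*

*(i) A block-local method with block size $\tau\le N/10$ needs at least $c_0N^{3/2}/\tau$ iterations to reach $F(x)-F^*<1/4$.*

*(ii) A method that evaluates $f$, $\nabla f$ and $\nabla^2f$ at arbitrary points of $X$ needs at least $c_0\sqrt N$ evaluations to find such a point.*

*Proof.* Take $n=\lfloor\sqrt{N/5040}\rfloor$, so that $n\le504n^2\le N/10$. Choose the distinct indices $i_j$ uniformly at random. Choose the shifts $\alpha_j$ independently and uniformly from $[\delta,2\delta]$. By averaging, it suffices to treat deterministic methods on this random instance. Let $\mathcal H_j$ denote the data $(i_k,\alpha_k)_{k\le j}$.

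(i) A query is a pair $(x,S)$. We use three terms.

- It is *masked* if more than $N/10$ coordinates outside $S$ exceed $\delta$.
- It is *blocked by $j$* if $i_j\notin S$ and $x_{i_j}\le\delta$.
- It *reaches $j$* if it is neither masked nor blocked by any $k<j$.

For $1\le j\le n+1$, let $T_j$ be the index of the first query that reaches $j$. By Lemma 6.2, all answers before time $T_j$ are determined by $\mathcal H_{j-1}$. Hence so are $T_j$ and the query made at that time.

Fix $j\le n$ and condition on $\mathcal H_{j-1}$, with $T_j<\infty$. Let $(x,S)$ be the query at time $T_j$. The index $i_j$ is uniform on at least $9N/10$ values. At most $N/5$ indices lie in $S$ or have $x_i>\delta$. So this query fails to be blocked by $j$ with probability at most $2/9$.

Suppose that it is blocked by $j$. Until some block contains $i_j$, the coordinate $x_{i_j}$ does not move, and every query is blocked by $j$. By Lemma 6.2(i), the answers during this period depend only on $\mathcal H_{j-1}$ and on the number $r_j=x_{i_j}+\alpha_j\in[\delta,3\delta]$.

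Let $Q(r)$ be the union of the next $\lfloor N/(10\tau)\rfloor$ blocks that the method selects when it receives these answers with $r_j=r$. Then $|Q(r)|\le N/10$. If one of the corresponding actual blocks contains $i_j$, then $i_j\in Q(r_j)$.

Given $i_j$, the variable $r_j$ has density at most $1/\delta$. Hence the probability that the query is blocked by $j$ and $i_j\in Q(r_j)$ is at most

$$\frac{10}{9N}\sum_{i=1}^N\frac1\delta\int_\delta^{3\delta}\mathbf 1[i\in Q(r)]\,dr\le\frac29.$$

Therefore the event $T_{j+1}\ge T_j+N/(10\tau)$ has conditional probability at least $5/9$. We regard it as true when $T_j=\infty$. It is determined by $\mathcal H_j$, so the number of these $n$ events that occur stochastically dominates a binomial variable with parameters $n$ and $5/9$.

By Hoeffding's inequality, at least $n/2$ of the events occur with probability at least $1-e^{-n/162}$. In that case $T_{n+1}\ge1+nN/(20\tau)$. By Lemma 6.2, any query made from a point with $F(x)-F^*<1/4$ reaches $n+1$. This proves (i) for large $N$.

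(ii) Use the same definitions with $S=\emptyset$, and regard the output as a final query. Lemma 6.2 holds on neighbourhoods, so it also covers derivatives. Given $\mathcal H_{j-1}$, the query at time $T_j$ is blocked by $j$ with probability at least $7/9$, and then $T_{j+1}>T_j$. As before, $T_{n+1}\ge1+n/2$ with probability at least $1-e^{-n/162}$. $\square$

Theorems 5.3 and 6.3 together show that $3/2$ is the least exponent $a$ for which block-local methods admit a bound of the form $\tau^{-1}N^a\operatorname{poly}(\kappa,\log(NV/\varepsilon))$. RCD itself does not attain this exponent.

**Proposition 6.4.** *Take $n=N$ and $i_j=j$ in (6.1), so that $\kappa=O(\log^2N)$. Start from $x=0$, and sample blocks of size $\tau\le N/2$ uniformly. Suppose that each iteration does one of the following.*

- *It minimizes $F$ exactly on the block.*
- *It minimizes $\langle\nabla_Sf(x),u\rangle+\frac12\|u\|_H^2+\Psi(x+u)$ exactly over $u$ supported on $S$, and takes a step of length in $[0,1]$ along the minimizer. Here $H$ is $\nabla^2_{SS}f(x)+\lambda I$ with $\lambda\ge0$, or the diagonal of this matrix.*

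*Then, with probability at least $2/3$, $F(x)-F^*\ge1/4$ throughout the first $N^2/(6\tau)$ iterations.*

*Proof.* Here $Y\le2$ on $X$, so $y_0\le-4<y_1-r_1$. By (6.2), the term $j=0$ in (6.1) is never active.

Let $k$ be the largest index whose coordinate has ever been nonzero, with $k=0$ initially. Let $j$ be the first index above $k$ that is not in $S$, if there is one. Then $x_j=0$ on the whole slice. By Lemma 6.2(i), the coordinates beyond $j$ enter $f$ only through the separable, strictly increasing term $Y/8$. Each of the stated rules therefore leaves them at zero.

So $k$ grows by at most the length of the run $k+1,k+2,\dots$ contained in $S$. The expected length is at most $\sum_{l\ge1}(\tau/N)^l\le2\tau/N$. By Markov's inequality, $k$ reaches $N$ within $N^2/(6\tau)$ iterations with probability at most $1/3$. While $x_N=0$, Lemma 6.2 gives $F(x)-F^*\ge1/4$. $\square$

## 7 Conclusion

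For problem (1.1), a pointwise diagonal approximation of the Hessian is enough for a global linear rate, with no control on how the curvature changes. SCD attains the bound $\tilde O(N\kappa)$ familiar from quadratics. To select its coordinates it looks outside the current block, and this is unavoidable, since the optimal exponent of $N$ for block-local methods is $3/2$.

Three questions remain open here:

- whether $\kappa$ can be replaced by $\sqrt\kappa$ in Theorem 4.4;
- whether $\tilde O(N/\mu)$ directional derivatives suffice under Assumption 2.3 alone;
- whether the bound $\Omega(\sqrt N)$ for full gradients is attained.
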